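\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Rr}{\R_{\le r}^{m\times n}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Almost Lipschitz retractions on closed subanalytic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection onto an algebraic variety defines a retraction, but this retraction can jump, even along a single tangent ray. This paper proves that every closed subanalytic set, and thus every real algebraic variety, has a retraction that is jointly continuous in the point and the vector and that coincides with a projection on an initial segment of every ray. Every modulus of continuity weaker than Lipschitz can be achieved, and this is optimal. On the variety of matrices of rank at most $r$, the step lengths at which the projection can jump are also determined: from a nonzero matrix, they are exactly those exceeding its $r$th singular value.
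\end{abstract}

\section{Introduction}
\label{sec:Introduction}
An iterative method constrained to a set needs a rule that turns a point $x$ of the set and a tangent vector $v$ into a new point $R(x,v)$ of the set. A retraction is such a rule that is correct to first order. On a manifold, it is by definition smooth in the pair $(x,v)$ \citep[\S 4.1]{AMS}, and on a submanifold of a Euclidean vector space the projection of $x+v$ provides one for small $v$ \citep{AbsilMalick}.

Much less is asked of a retraction on a set with singularities, such as the determinantal variety
\[
\Rr := \{X\in\R^{m\times n} \mid \rank X\le r\}, \qquad 0<r<\min\{m,n\}.
\]
\citet[\S 3.1.2]{HU} only require that $R(x,tv)=x+tv+o(t)$ as $t\to0^+$, and \citet[Definition~2.4]{SU} add continuity in $t$. Neither definition constrains the dependence on $x$ or on the direction of $v$.

The closest earlier work is \citet{Olikier}. Its Proposition~2 states that, on a geometrically derivable set, the projection yields a retraction in the first sense. Its Proposition~3 states that, on $\Rr$, this retraction jumps along some tangent ray issued from each nonzero matrix, and is therefore not a retraction in the second sense. On a variety, continuity in $t$ alone is easy to restore: every tangent vector is the velocity of an arc, as recalled in \citet[\S 2.4.1]{SU}, and one arc can be chosen for each ray. However, the arcs chosen for neighboring rays are then unrelated. Constructions that are regular in $(x,v)$, such as the recent one of \citet{ChenHeHuang}, concern manifolds or specific sets. No existence theorem for jointly continuous retractions on general varieties seems to be available.

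This paper strengthens both propositions, the first one for subanalytic sets. In Section~\ref{sec:Existence}, every closed subanalytic set is shown to have a jointly continuous retraction that agrees with a projection for all sufficiently small steps along every ray (Theorem~\ref{thm:Main}). Up to a linear term, its modulus of continuity can be any $\omega$ such that $\omega(s)/s\to\infty$ as $s\to0^+$. In Section~\ref{sec:Limits}, this condition on $\omega$ is shown to be necessary, already for an algebraic variety in $\R^4$, and geometric derivability is shown not to suffice even for continuity in $t$. In Section~\ref{sec:Determinantal}, the projection onto $\Rr$ is shown to jump at some tangent step of length $\ell$ from $X\ne0$ if and only if $\ell$ exceeds the $r$th singular value of $X$ (Theorem~\ref{thm:Radius}). The proof relies on a sharpening of Mirsky's inequality for tangent perturbations.

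Section~\ref{sec:Background} gathers the tools, Section~\ref{sec:LineSearch} gives a consequence for line searches, and Section~\ref{sec:Conclusion} concludes. In what follows, $\E$ is a Euclidean vector space of dimension $q\ge1$, $\Sph$ is its unit sphere, and $C\subseteq\E$ is closed and nonempty. Open and closed balls are written $B(x,\rho)$ and $B[x,\rho]$. A product of normed spaces carries the sum of the norms.

\section{Elements of variational analysis and subanalytic geometry}
\label{sec:Background}
Sections~\ref{subsec:Projection} and~\ref{subsec:Tangent} recall properties of the projection and of the tangent cone; see \citet{RW}. Section~\ref{subsec:Subanalytic} states the results on subanalytic sets that are needed.

For $s\in\R$, let $s_+:=\max\{s,0\}$ and $\kappa(s):=\min\{s_+,1\}$. For $v\in\E$ and $s\ge0$, let $[v]_s$ be the projection of $v$ onto $B[0,s]$. The map $(v,s)\mapsto[v]_s$ is $1$-Lipschitz, and $\norm{[v]_s}+\norm{v-[v]_s}=\norm{v}$. If $u,u'\in\Sph$ and $0\le t\le t'$, then $\norm{tu-t'u'}^2=(t'-t)^2+tt'\norm{u-u'}^2$, so that
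\begin{equation}
\label{eq:Polar}
\max\{t'-t,\ t\norm{u-u'}\}\le\norm{tu-t'u'}.
\end{equation}
A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(s)\to0$ as $s\to0^+$.

\subsection{Projection map and reach}
\label{subsec:Projection}
Let $d(z,C)$ be the distance from $z\in\E$ to $C$, and $P_C(z)$ the set of points of $C$ at which it is attained. A singleton is identified with its element. By the triangle inequality,
\begin{equation}
\label{eq:Twice}
\norm{p-x}\le2\norm{v} \qquad\text{if } x\in C \text{ and } p\in P_C(x+v).
\end{equation}
Adding $\norm{z-p}^2\le\norm{z-p'}^2$ and $\norm{z'-p'}^2\le\norm{z'-p}^2$ gives
\begin{equation}
\label{eq:Monotone}
\ip{p-p'}{z-z'}\ge0 \qquad\text{if } p\in P_C(z) \text{ and } p'\in P_C(z').
\end{equation}
Since $P_C$ is locally bounded and has a closed graph, each of its selections is continuous at every point where $P_C$ is single-valued.

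For $x\in C$, $\reach(C,x)$ is the supremum of the $\rho\ge0$ such that $P_C$ is single-valued on $B(x,\rho)$. As a function of $x$, it is either identically infinite or finite and $1$-Lipschitz. It is positive wherever $C$ is locally a $\mathcal{C}^2$ submanifold. By \citet[Theorem~4.8(6)]{Federer}, if $p\in C$, $v\in\E$, and $\tau:=\sup\{t\mid P_C(p+tv)=\{p\}\}$ belongs to $(0,\infty)$, then $P_C$ is single-valued on no neighborhood of $p+\tau v$. The next lemma is a variant of other parts of that theorem.

\begin{lem}
\label{lem:Stable}
Given $\theta\in(0,1)$, let $\U_\theta:=\{p+\theta(z-p)\mid z\in\E,\ p\in P_C(z)\}$. Then $P_C$ is single-valued and $(1-\theta)^{-1}$-Lipschitz on $\U_\theta$. Moreover, $x+v\in\U_\theta$ if $x\in C$ and $\norm{v}\le\theta\reach(C,x)$.
\end{lem}

\begin{proof}
Let $y=p+\theta(z-p)$ with $p\in P_C(z)$. As $B[y,\norm{y-p}]\subseteq B(z,\norm{z-p})\cup\{p\}$, it holds that $P_C(y)=\{p\}$. For two such points, \eqref{eq:Monotone} gives $\ip{p-p'}{y-y'}\ge(1-\theta)\norm{p-p'}^2$, whence the Lipschitz bound.

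Let now $y:=x+v$ with $\norm{v}\le\theta\reach(C,x)$. Since $C\subseteq\U_\theta$, assume that $y\notin C$. Let $p:=P_C(y)$ and $\tau:=\sup\{t\mid P_C(p+t(y-p))=\{p\}\}\ge1$. If $\tau<1/\theta$, then
\[
\norm{p+\tau(y-p)-x}\le\norm{v}+(\tau-1)\norm{y-p}\le\tau\norm{v}<\reach(C,x),
\]
which contradicts Federer's result. Thus $\tau\ge1/\theta$. The set $\{z\mid p\in P_C(z)\}$ is closed and convex, so it contains $p+(y-p)/\theta$. Hence $y\in\U_\theta$.
\end{proof}

\subsection{Tangent cone}
\label{subsec:Tangent}
The tangent cone $T_C(x)$ to $C$ at $x\in C$ consists of the $v\in\E$ such that $\liminf_{t\to0^+}d(x+tv,C)/t=0$. Write $TC:=\{(x,v)\mid x\in C,\ v\in T_C(x)\}$. The set $C$ is \emph{geometrically derivable} if this lower limit is a limit for every $(x,v)\in TC$.

Matrix spaces carry the Frobenius inner product, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$. Let $X\in\Rr$ have rank $k$ and vanish outside its leading $k\times k$ block, which can be arranged by orthogonal changes of bases. Then $Z$ is tangent to $\Rr$ at $X$ if and only if its trailing $(m-k)\times(n-k)$ block has rank at most $r-k$ \citep[Theorem~3.2]{SU}. By the Eckart--Young theorem, the projections of $Y$ onto $\Rr$ are its truncated singular value decompositions (SVDs). There is only one if $\sigma_r(Y)>\sigma_{r+1}(Y)$ or $\sigma_{r+1}(Y)=0$.

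\subsection{Subanalytic sets}
\label{subsec:Subanalytic}
A subset of $\E$ is \emph{subanalytic} if, near each point of $\E$, it is a linear projection of a bounded semianalytic set. Real algebraic varieties and semialgebraic sets are examples. Below, \emph{definable} means globally subanalytic; every bounded subanalytic set is definable. Definable sets form an o-minimal structure \citep{DriesMiller}. The basic properties of such structures are used freely: the monotonicity theorem, definable choice, decomposition into $\mathcal{C}^1$ cells, and the fact that a definable subset of $\R^j$ with empty interior is nowhere dense and has dimension less than $j$ \citep{Dries}. In particular, a closed subanalytic set is geometrically derivable, because $d(x+tv,C)/t$ is definable for $t\in(0,1)$ and thus has a limit at $0$.

Two deeper results are needed. Both are stated in \citet[Theorems~1.3 and~1.5]{ValetteValette}, where they are combined to study Sobolev spaces.

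\begin{itemize}
\item[(S1)] \emph{Local bi-Lipschitz triviality} \citep{Parusinski,ValetteRegular}. Let $C'$ be compact and definable, and let $A'\subseteq C'$ be definable. There is a finite partition of $C'$ into definable submanifolds, called strata, such that $A'$ is a union of strata and the following holds. For every stratum $M$ and $x_0\in M$, there are a neighborhood $W$ of $x_0$ in $C'$, a definable set $F\subseteq\E$ containing $0$, and a bi-Lipschitz homeomorphism $\Lambda:W\to F\times(W\cap M)$ such that $\Lambda(y)=(0,y)$ for all $y\in W\cap M$.

\item[(S2)] \emph{Lipschitz conic structure} \citep{ValettePoincare}. Let $F$ be subanalytic and contain $0$. There are a neighborhood $F_0$ of $0$ in $F$, a constant $L$, and a map $\psi:[0,1]\times F_0\to F_0$ such that $\psi(0,z)=0$, $\psi(1,z)=z$, and
\[
\norm{\psi(\alpha,z)-\psi(\alpha',z')}\le L\big(|\alpha-\alpha'|\norm{z}+\norm{z-z'}\big).
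\]
\end{itemize}
In the theorem cited for (S2), $\psi(\alpha,z)=H(\alpha H^{-1}(z))$, where $H$ is a norm-preserving Lipschitz homeomorphism from a truncated cone onto $F_0$, and $\psi(\alpha,\cdot)$ is $L\alpha$-Lipschitz. The displayed bound follows by changing first $\alpha$ and then $z$.

The next lemma is a weak form of the Puiseux theorem with parameters of \citet{Pawlucki}; a direct proof is included. Given $w:A\times(0,1)\to\E$, call a subset of $A$ \emph{good} if each of its points has a relative neighborhood $V$ in this subset for which there are $\varepsilon\in(0,1)$ and $L$ such that
\begin{equation}
\label{eq:Good}
\norm{w(a,t)-w(a',t)}\le L\norm{a-a'}, \qquad \norm{t\,w(a,t)-t'w(a,t')}\le L|t-t'|
\end{equation}
for all $a,a'\in V$ and $t,t'\in(0,\varepsilon]$. Every subset of a good set is good.

\begin{lem}
\label{lem:Good}
If $A$ is definable and $w:A\times(0,1)\to\E$ is definable and bounded, then $A$ is a finite union of good definable sets.
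\end{lem}

\begin{proof}
The proof is by induction on $\dim A$, starting from the empty set. The set $A$ is a finite union of cells, and a coordinate projection maps each cell homeomorphically onto an open set. It can thus be assumed that $A$ is open in some $\R^j$. The points having a neighborhood on which \eqref{eq:Good} holds for some $\varepsilon$ and $L$ form a good definable set. It suffices to show that this set meets every nonempty open box $V\subseteq A$, for its complement in $A$ then has dimension less than $j$.

Given a cell decomposition of $V\times(0,1)$, the lowest band above an open cell contains the product of a smaller box and an interval $(0,\varepsilon]$. Applying this twice, assume that $w$ is $\mathcal{C}^1$ on $V\times(0,\varepsilon]$ and that every first partial derivative of every component $g$ of $w$ has constant sign there.

For fixed $a$, the definable functions $t|\partial_tg(a,t)|$ and $|\partial_{a_i}g(a,t)|$ have limits in $[0,\infty]$ as $t\to0^+$. The first limit is $0$, because $g$ is bounded and $1/t$ is not integrable at $0$. Since the sign is constant, the integral of $|\partial_{a_i}g(\cdot,t)|$ along a segment of $V$ parallel to the $i$th axis is at most $2\sup|g|$. By Fatou's lemma, the definable set where the second limit is infinite contains no such segment, so it is nowhere dense. After shrinking $V$, the definable function
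\[
a\mapsto\sup_{0<t\le\varepsilon}\big(\norm{\partial_aw(a,t)}+t\norm{\partial_tw(a,t)}\big)
\]
is therefore finite. It is continuous and bounded on a smaller box, where \eqref{eq:Good} follows from the mean value inequality.
\end{proof}

\section{Almost Lipschitz retractions on subanalytic sets}
\label{sec:Existence}
This section proves the main result, Theorem~\ref{thm:Main}. The terminology is the following.

\begin{defn}
\label{defn:Retraction}
A \emph{retraction} on $C$ \citep{HU} is a map $R:TC\to C$ such that $R(x,tv)=x+tv+o(t)$ as $t\to0^+$ for every $(x,v)\in TC$. It is \emph{projective} \citep{Olikier} if $R(x,v)\in P_C(x+v)$ for every $(x,v)\in TC$. It is \emph{radially continuous} if $t\mapsto R(x,tv)$ is continuous on $[0,\infty)$ for every $(x,v)\in TC$; these are the retractions of \citet{SU}.
\end{defn}

\begin{thm}
\label{thm:Main}
Let $C$ be subanalytic, let $\theta\in(0,1)$, and let $\omega$ be a modulus such that
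\begin{equation}
\label{eq:Modulus}
\lim_{s\to0^+}\omega(s)/s=\infty.
\end{equation}
There exists $R:C\times\E\to C$ such that, for all $(x,v),(x',v')\in C\times\E$:
\begin{itemize}
\item[\rm(a)] $R(x,tv)\in P_C(x+tv)$ for all sufficiently small $t\ge0$;
\item[\rm(b)] $\norm{R(x,v)-x}\le2\norm{v}$;
\item[\rm(c)] $\norm{R(x,v)-R(x',v')}\le\frac{2}{1-\theta}\Delta+\omega(\Delta)$, where $\Delta:=\norm{x-x'}+\norm{v-v'}$;
\item[\rm(d)] $R(x,v)=P_C(x+v)$ if $\norm{v}\le\theta\reach(C,x)$.
\end{itemize}
In particular, the restriction of $R$ to $TC$ is a uniformly continuous retraction on $C$.
\end{thm}

For instance, $\omega(s)=s\ln(e+1/s)$ gives a retraction that is locally H\"older continuous with every exponent less than $1$.

The proof has two parts. Lemma~\ref{lem:Patches} builds countably many Lipschitz maps, each of which satisfies (a) on a compact family of rays. Lemma~\ref{lem:Gluing} glues them by switching them on one after the other as the step length decreases. The transitions between them are confined to regions that every ray avoids for small steps. These regions can be narrowed as slowly as desired, which is why the loss with respect to Lipschitz continuity is arbitrarily small.

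A \emph{patch} is a pair $(K,\Gamma)$, where $K\subseteq C\times\Sph$ is nonempty and compact, $\Gamma:C\times\E\to C$ is Lipschitz and satisfies $\norm{\Gamma(x,v)-x}\le2\norm{v}$ everywhere, and, for every $(x,u)\in K$, $\Gamma(x,tu)\in P_C(x+tu)$ for all sufficiently small $t\ge0$.

\begin{lem}
\label{lem:Patches}
If $C$ is subanalytic, then there are patches $(K_i,\Gamma_i)$, $i\ge1$, such that $\bigcup_iK_i=C\times\Sph$.
\end{lem}

\begin{proof}
Identify $\E$ with $\R^q$. It suffices to cover $A_k:=(C\cap B[0,k])\times\Sph$ for each positive integer $k$ such that this set is nonempty. The set $C':=C\cap B[0,k+2]$ is compact and definable. Let $p$ be a definable selection of $P_{C'}$. By \eqref{eq:Twice}, for $a=(x,u)\in A_k$ and $t\in(0,1)$, the point $p(x+tu)$ belongs to $P_C(x+tu)$ and
\[
w(a,t):=\frac{p(x+tu)-x}{t}
\]
has norm at most $2$. By Lemma~\ref{lem:Good} and cell decomposition, $A_k$ is a finite union of good $\mathcal{C}^1$ cells of $\R^q\times\R^q$. Let $A$ be one of them and $A'\subseteq C'$ its projection onto the first factor. Apply (S1) to $C'$ and $A'$. Then $A$ is the union of the finitely many locally compact sets $A_M:=A\cap(M\times\Sph)$, where $M\subseteq A'$ is a stratum. By the Lindel\"of property, it suffices to find, for each $a_0=(x_0,u_0)\in A_M$, a patch $(K,\Gamma)$ such that $K$ is a neighborhood of $a_0$ in $A_M$.

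\emph{Step 1: base points in $A'$.} Let $V$ be a neighborhood of $a_0$ in $A$ on which \eqref{eq:Good} holds with constants $\varepsilon$ and $L\ge2$. For $a\in A'\times\Sph$ close to $a_0$, define $\phi(a)\in A$ by processing the last $q$ coordinates of $a$ in order. If the cell $A$ is a band in the current coordinate, keep that coordinate. If it is the graph of a function, replace the coordinate with the value of that function at the preceding, already processed, coordinates. The functions defining $A$ are $\mathcal{C}^1$ and bands are defined by strict inequalities. Hence, for some $\eta>0$, $\phi$ is a well-defined Lipschitz map from $\{a\in A'\times\Sph\mid\norm{a-a_0}<2\eta\}$ to $V$. It preserves the base point and fixes the points of $A$.

For $a\in A'\times\Sph$ and $t\ge0$, set
\[
\tau:=\kappa\big(2-\norm{a-a_0}/\eta\big)\min\{t,\varepsilon\},
\qquad
g(a,t):=\begin{cases}\tau\,w(\phi(a),\tau)&\text{if }\tau>0,\\0&\text{if }\tau=0.\end{cases}
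\]
Then $\norm{g(a,t)}\le2\tau\le2t$, and $g(a,\cdot)$ is $L$-Lipschitz. Let $\tau'$ correspond to $(a',t)$. The norm of $g(a,t)-g(a',t)$ is at most $L\tau\norm{\phi(a)-\phi(a')}+L|\tau-\tau'|$ if $\tau\tau'>0$, and at most $2|\tau-\tau'|$ otherwise. Thus, for some constant $L'$,
\[
\norm{g(a,t)-g(a',t)}\le L'\min\{t,1\}\norm{a-a'}.
\]
By \eqref{eq:Polar}, the formula $G(y,tu):=y+g((y,u),t)$ defines a Lipschitz map on $A'\times\E$, and $\norm{G(y,v)-y}\le2\norm{v}$. Its values lie in $C$: if $\tau>0$ and $\phi(y,u)=(y,\tilde u)$, then $G(y,tu)=p(y+\tau\tilde u)$. Moreover,
\begin{equation}
\label{eq:GProjects}
G(y,tu)\in P_C(y+tu) \qquad\text{if } (y,u)\in A,\ \norm{(y,u)-a_0}\le\eta,\ 0\le t\le\varepsilon.
\end{equation}

\emph{Step 2: base points in $C$ close to $x_0$.} Such a point first travels to $M$ and then follows $G$ with what remains of the step. Take $W$, $F$, $\Lambda$ from (S1) and $F_0$, $\psi$ from (S2), and write $\Lambda(x)=(\nu(x),\pi(x))$. The set $W_0:=\nu^{-1}(F_0)$ is a neighborhood of $x_0$ in $C'$, hence in $C$. For $x\in W_0$ and $s\ge0$, set
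\[
h(x,s):=\Lambda^{-1}\big(\psi(\alpha,\nu(x)),\pi(x)\big)\in C, \qquad \alpha:=\big(1-s/\norm{\nu(x)}\big)_+,
\]
with $\alpha:=0$ if $\nu(x)=0$. Then $h(x,0)=x$, and $h(x,s)=\pi(x)$ for $s\ge\norm{\nu(x)}$. If $\alpha'$ corresponds to $(x',s')$, the identity $\alpha\norm{\nu(x)}=(\norm{\nu(x)}-s)_+$ gives
\[
|\alpha-\alpha'|\norm{\nu(x)}\le|s-s'|+2\norm{\nu(x)-\nu(x')}.
\]
By (S2), $h$ is therefore Lipschitz, with constant $L_h\ge1$, say. Let $\delta(x):=L_h\norm{\nu(x)}$, so that $\norm{\pi(x)-x}\le\delta(x)$. Define a Lipschitz map on $W_0\times\E$ by
\[
\tilde\Gamma(x,v):=h(x,\norm{v}/L_h)+G\big(\pi(x),v-[v]_{\delta(x)}\big)-\pi(x).
\]
If $\norm{v}\le\delta(x)$, the last two terms cancel, and $\tilde\Gamma(x,v)$ is a point of $C$ within distance $\norm{v}$ of $x$. Otherwise, the first and last terms cancel, and $\tilde\Gamma(x,v)$ is a point of $C$ within distance $\delta(x)+2(\norm{v}-\delta(x))\le2\norm{v}$ of $x$. If $x\in W_0\cap M$, then $\tilde\Gamma(x,v)=G(x,v)$.

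\emph{Step 3: all base points.} Choose $\rho>0$ such that $C\cap B(x_0,\rho)\subseteq W_0$, and let $\zeta(x):=(\rho-\norm{x-x_0})_+$. Set $\Gamma(x,v):=\tilde\Gamma(x,[v]_{\zeta(x)})$ if $\zeta(x)>0$, and $\Gamma(x,v):=x$ otherwise. If $\zeta(x)>0=\zeta(x')$, then
\[
\norm{\Gamma(x,v)-\Gamma(x',v')}\le2\zeta(x)+\norm{x-x'}\le3\norm{x-x'}.
\]
Hence $\Gamma:C\times\E\to C$ is Lipschitz, and $\norm{\Gamma(x,v)-x}\le2\norm{v}$. Let $K$ be a compact neighborhood of $a_0$ in $A_M$ on which $\norm{a-a_0}<\min\{\eta,\rho\}$. For $(x,u)\in K$ and $0\le t\le\min\{\varepsilon,\zeta(x)\}$, \eqref{eq:GProjects} gives $\Gamma(x,tu)=G(x,tu)\in P_C(x+tu)$. Thus $(K,\Gamma)$ is a patch.
\end{proof}

The second lemma does not use subanalyticity.

\begin{lem}
\label{lem:Gluing}
Let $(K_i,\Gamma_i)$, $i\ge1$, be patches such that $\bigcup_iK_i=C\times\Sph$, and let $\omega$ be a modulus satisfying \eqref{eq:Modulus}. There exists $Q:C\times\E\to C$ that has properties {\rm(a)} and {\rm(b)} of Theorem~\ref{thm:Main} and satisfies
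\[
\norm{Q(x,v)-Q(x',v')}\le\norm{x-x'}+\omega(\norm{x-x'}+\norm{v-v'}).
\]
\end{lem}

\begin{proof}
Let $D_i(x,v):=\Gamma_i(x,v)-x$, so that $D_i(x,0)=0$. For $k\ge1$, let $L_k\ge1$ be a common Lipschitz constant of $D_1,\dots,D_k$, and let $c_k:=2(k+2)L_k\ge6$. By \eqref{eq:Modulus}, there are positive numbers $t_0\le1$ and $t_k\le t_{k-1}/e$ such that, for all $k\ge1$,
\begin{equation}
\label{eq:Scales}
\omega(s)\ge c_ks \qquad\text{for all } s\in[0,t_{k-1}].
\end{equation}
Let $N:(0,\infty)\to[0,\infty)$ vanish on $[t_0,\infty)$, equal $k$ at $t_k$, and be affine in $\ln t$ on each $[t_k,t_{k-1}]$. Then $N(t)\to\infty$ as $t\to0^+$ and
\begin{equation}
\label{eq:Slow}
0\le t\big(N(t)-N(t')\big)\le t\ln(t'/t)\le t'-t \qquad\text{if } 0<t\le t'.
\end{equation}
For $a=(x,u)\in C\times\Sph$ and $t>0$, let $d_i(a):=\min\{1,d(a,K_i)\}$ and
\begin{equation}
\label{eq:Weights}
\lambda_i(x,tu):=\kappa\Big(\min\Big\{N(t)-i,\ \ 2-N(t)d_i(a),\ \ \min_{j<i}\big(N(t)d_j(a)-2\big)\Big\}\Big),
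\end{equation}
the last term being omitted if $i=1$. If $\lambda_i>0$ and $j<i$, then $N(t)d_j(a)>2$, so $\lambda_j=0$. At most one $\lambda_i$ is thus nonzero at each point. Define $D(x,0):=0$,
\[
D(x,v):=\sum_{i\ge1}D_i\big(x,\lambda_i(x,v)v\big) \quad\text{for } v\ne0, \qquad Q(x,v):=x+D(x,v).
\]
The point $Q(x,v)$ is either $x$ or some $\Gamma_i(x,\lambda_i(x,v)v)$. Hence it lies in $C$, and $\norm{D(x,v)}\le2\min\{\norm{v},t_0\}$, which gives (b).

Given $a=(x,u)\in C\times\Sph$, let $i$ be the least index such that $a\in K_i$. Then $d_i(a)=0$ and, the sets $K_j$ being closed, $d_j(a)>0$ for all $j<i$. For all small $t>0$, it follows that $\lambda_i(x,tu)=1$ and $Q(x,tu)=\Gamma_i(x,tu)$. This gives (a).

It remains to prove that $\norm{D(x,v)-D(x',v')}\le\omega(\Delta)$, where $\Delta:=\norm{x-x'}+\norm{v-v'}>0$. If $\Delta\ge t_0$, the left-hand side is at most $4t_0\le\omega(t_0)\le\omega(\Delta)$. Otherwise, let $k\ge1$ be such that $t_k\le\Delta<t_{k-1}$. By \eqref{eq:Scales}, it suffices to bound the left-hand side by $c_k\Delta$. Assume that $t:=\norm{v}\le t':=\norm{v'}$. If $t\le\Delta$, then $t'\le2\Delta$ and the left-hand side is at most $2t+2t'\le6\Delta$. If $t\ge t_0$, it is zero.

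In the remaining case, $t_k<t<1$, so $N(t')\le N(t)\le k$. Thus $\lambda_i:=\lambda_i(x,v)$ and $\lambda_i':=\lambda_i(x',v')$ vanish for $i\ge k$. Let $a:=(x,v/t)$ and $a':=(x',v'/t')$. Between the two points, each term of the minimum in \eqref{eq:Weights} varies by at most $k\norm{a-a'}+N(t)-N(t')$. By \eqref{eq:Polar} and \eqref{eq:Slow}, $t|\lambda_i-\lambda_i'|\le(k+1)\Delta$. Therefore,
\[
\norm{x-x'}+\norm{\lambda_iv-\lambda_i'v'}\le\Delta+t|\lambda_i-\lambda_i'|\le(k+2)\Delta.
\]
At most two indices contribute to $D(x,v)-D(x',v')$, and both are less than $k$. The norm of this difference is thus at most $2L_k(k+2)\Delta=c_k\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
If the reach is infinite, then $R(x,v):=P_C(x+v)$ satisfies (a)--(d) by Lemma~\ref{lem:Stable} and \eqref{eq:Twice}. Otherwise, $\varrho(x):=\theta\reach(C,x)$ is $1$-Lipschitz. Let $Q$ be given by Lemmas~\ref{lem:Patches} and~\ref{lem:Gluing} for the modulus $s\mapsto\omega((1-\theta)s/4)$. Since $x+[v]_{\varrho(x)}\in\U_\theta$, the following is well defined:
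\begin{equation}
\label{eq:R}
R(x,v):=Q\big(P_C(x+[v]_{\varrho(x)}),\ v-[v]_{\varrho(x)}\big).
\end{equation}
By Lemma~\ref{lem:Stable}, the first argument of $Q$ is $2/(1-\theta)$-Lipschitz in $(x,v)$. The second is $2$-Lipschitz, so the pair is $4/(1-\theta)$-Lipschitz, and (c) follows. By \eqref{eq:Twice},
\[
\norm{R(x,v)-x}\le2\norm{[v]_{\varrho(x)}}+2\norm{v-[v]_{\varrho(x)}}=2\norm{v},
\]
which is (b). Property (d) holds because $Q(y,0)=y$. It implies (a) if $\varrho(x)>0$. If $\varrho(x)=0$, then $R(x,\cdot)=Q(x,\cdot)$, and (a) holds again. Finally, for $(x,v)\in TC$ and small $t$, (a) and geometric derivability give $\norm{R(x,tv)-x-tv}=d(x+tv,C)=o(t)$.
\end{proof}

\section{Obstructions to more regular retractions}
\label{sec:Limits}
This section examines the two hypotheses of Theorem~\ref{thm:Main}. Together with that theorem, Proposition~\ref{prop:Cusp} shows that a modulus can be achieved on all real algebraic varieties if and only if it satisfies \eqref{eq:Modulus}. The obstruction is the classical absence of a continuous square root on a circle.

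\begin{prop}
\label{prop:Cusp}
Let $R$ be any retraction on $C:=\{(z_1,z_2)\in\mathbb{C}^2\mid z_2^2=z_1^3\}$, seen as a real algebraic variety in $\R^4$. If $\omega$ is a modulus that does not satisfy \eqref{eq:Modulus}, then there is no constant $L$ such that
\[
\norm{R(0,v)-R(0,v')}\le L\big(\norm{v-v'}+\omega(\norm{v-v'})\big)
\]
for all $v,v'\in T_C(0)$ close to $0$. In particular, $C$ has no locally Lipschitz retraction.
\end{prop}

\begin{proof}
The curves $t\mapsto(tz^2,t^{3/2}z^3)$ show that $\mathbb{C}\times\{0\}\subseteq T_C(0)$. Assume that $L$ exists, and consider $\varphi(z)=(\varphi_1(z),\varphi_2(z)):=R(0,(z,0))$ on a small disk centered at $0$. There are a constant $c$ and positive numbers $s_i\to0$ such that $\omega(s_i)\le cs_i$. Cutting the segment from $z$ to $z'$ into $\lceil|z-z'|/s_i\rceil$ equal parts and letting $i\to\infty$ shows that $\varphi$ is $L(1+c)$-Lipschitz.

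The maps $u\mapsto\varphi_1(tu)/t$ on the unit circle thus share a Lipschitz constant. As $t\to0^+$, they converge pointwise to the identity, hence uniformly. For small $t$, the loop $u\mapsto\varphi_1(tu)$ therefore avoids $0$ and has winding number $1$. But $\varphi_1=(\varphi_2/\varphi_1)^2$ on this loop, so its winding number is even, a contradiction.
\end{proof}

Geometric derivability is enough for a retraction to exist \citep[Proposition~2]{Olikier}. A remark in \citet[\S 2.4.1]{SU} suggests that it is also enough for a radially continuous one. This is not so, even for a set homeomorphic to a segment.

\begin{prop}
\label{prop:Spiral}
The compact set $C:=\{0\}\cup\{se^{\mathrm{i}/s}\mid s\in(0,1]\}\subseteq\mathbb{C}$ is geometrically derivable and has no radially continuous retraction.
\end{prop}

\begin{proof}
Away from $0$, $C$ is a smooth embedded arc with one endpoint, so every tangent vector is the velocity of a curve in $C$. For $u=e^{\mathrm{i}\beta}$ with $\beta\in[0,2\pi)$, $C$ contains the points $u/(\beta+2\pi k)$, $k\ge1$. The ratio of two consecutive ones tends to $1$, so $d(tu,C)=o(t)$. Hence $T_C(0)=\mathbb{C}$ and $C$ is geometrically derivable.

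Let $R$ be a retraction and $\gamma(t):=R(0,t)$. Since $\gamma(t)/t\to1$, the real part of $\gamma$ is positive on some interval $(0,\varepsilon]$. If $\gamma$ were continuous, $|\gamma|$ would take the value $1/((2k+1)\pi)$ on this interval for large $k$. The only point of $C$ with that absolute value is a negative real number, a contradiction.
\end{proof}

\section{Projective retractions on the determinantal variety}
\label{sec:Determinantal}
In this section, $C=\Rr$. From a matrix $X$ of rank $k\ge1$, the jump constructed in \citet[Proposition~3]{Olikier} occurs at a step of length $\sigma_k(X)\sqrt{3/2+9(r-k)/16}$. In the other direction, the inequality of \citet{Mirsky},
\[
\norm{Z}^2\ge\sum_i\big(\sigma_i(X+Z)-\sigma_i(X)\big)^2,
\]
rules out jumps at steps shorter than $\sigma_r(X)/\sqrt2$; see \citet{AbsilMalick} for the radius $\sigma_r(X)/2$. Theorem~\ref{thm:Radius} closes the gap. The key is that Mirsky's inequality gains a term if $Z$ is tangent.

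\begin{lem}
\label{lem:Mirsky}
Let $X\in C$ have rank $r$, let $Z\in T_C(X)$, and write $\sigma_i:=\sigma_i(X)$ and $s_i:=\sigma_i(X+Z)$. Then
\[
\norm{Z}^2\ge\sum_i(s_i-\sigma_i)^2+2\sigma_r\sum_{i>r}s_i.
\]
\end{lem}

\begin{proof}
After orthogonal changes of bases and padding with zeros, $m=n$, $X=\diag(\sigma_1,\dots,\sigma_n)$, and the trailing $(n-r)\times(n-r)$ block of $Y:=X+Z$ is zero. Let $\tau_k:=Y_{11}+\dots+Y_{kk}$. Von Neumann's trace inequality, $\ip{Y}{W}\le\sum_is_i\sigma_i(W)$ for all $W$, gives $\tau_k\le s_1+\dots+s_k$. For $k=r$, more is true:
\begin{equation}
\label{eq:Trace}
\tau_r\le\sum_{i\le r}s_i-\sum_{i>r}s_i.
\end{equation}
(For $n=r+1$, this follows from an inequality of \citet{Thompson}.)

To prove \eqref{eq:Trace}, take an orthogonal matrix $\Omega$ such that $\ip{Y}{\Omega}=\sum_is_i$. Split each $\xi\in\R^n$ as $(\xi_1,\xi_2)\in\R^r\times\R^{n-r}$. The subspace $\mathcal{K}:=\{\xi\mid(\Omega\xi)_1=-\xi_1\}$ has dimension at least $n-r$, and $\norm{(\Omega\xi)_2}=\norm{\xi_2}$ on $\mathcal{K}$. Hence $\xi_2\mapsto-(\Omega\xi)_2$, for $\xi\in\mathcal{K}$, is a well-defined linear isometry between subspaces of $\R^{n-r}$. Extend it to an orthogonal matrix $O$. The matrix $W:=\Omega+\diag(I_r,O)$ vanishes on $\mathcal{K}$, so its rank is at most $r$, and $\sigma_1(W)\le2$. As the trailing block of $Y$ is zero,
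\[
\sum_is_i+\tau_r=\ip{Y}{W}\le2\sum_{i\le r}s_i,
\]
which is \eqref{eq:Trace}. Since $\sigma_{r+1}=0$, summation by parts yields
\[
\ip{X}{Y}=\sum_{k=1}^r(\sigma_k-\sigma_{k+1})\tau_k\le\sum_i\sigma_is_i-\sigma_r\sum_{i>r}s_i.
\]
It remains to substitute this into $\norm{Z}^2=\sum_i\sigma_i^2+\sum_is_i^2-2\ip{X}{Y}$.
\end{proof}

\begin{thm}
\label{thm:Radius}
Let $X\in C\setminus\{0\}$ and $t_*>0$.
\begin{itemize}
\item[\rm(i)] If $Z\in T_C(X)$ and $t_*\norm{Z}\le\sigma_r(X)$, then $P_C(X+t_*Z)$ is a singleton, and all selections of $t\mapsto P_C(X+tZ)$ are continuous at $t_*$.
\item[\rm(ii)] For every $\ell>\sigma_r(X)$, there is $Z\in T_C(X)$ with $t_*\norm{Z}=\ell$ such that no selection of $t\mapsto P_C(X+tZ)$ is continuous at $t_*$.
\end{itemize}
\end{thm}

\begin{proof}
By rescaling $Z$, assume that $t_*=1$.

(i) If $\rank X<r$, then $Z=0$. Otherwise, keeping only the indices $r$ and $r+1$ in Lemma~\ref{lem:Mirsky} gives
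\begin{equation}
\label{eq:Gap}
2\sigma_r(s_r-s_{r+1})\ge\sigma_r^2-\norm{Z}^2+s_r^2+s_{r+1}^2.
\end{equation}
As $\norm{Z}\le\sigma_r$, either $s_r>s_{r+1}$ or $s_r=s_{r+1}=0$. In both cases $P_C(X+Z)$ is a singleton, and continuity follows from Section~\ref{subsec:Projection}.

(ii) Let $k:=\rank X$ and $\sigma:=\sigma_k(X)$. Write $X=U\Sigma V^\top$, where $U$ and $V$ have $r+1$ orthonormal columns and $\Sigma:=\diag(\sigma_1(X),\dots,\sigma_{r+1}(X))$. Given $b>0$, let $\beta:=\sqrt{b(\sigma+b)}$ and $Z:=USV^\top$, where
\[
S:=\begin{cases}
\diag\left(bI_{r-1},\left[\begin{smallmatrix}-\sigma&b\\b&0\end{smallmatrix}\right]\right)&\text{if }k=r,\\[1mm]
\diag\left(bI_{k-1},\left[\begin{smallmatrix}0&\beta\\\beta&0\end{smallmatrix}\right],bI_{r-k}\right)&\text{if }k<r.
\end{cases}
\]
By Section~\ref{subsec:Tangent}, $Z\in T_C(X)$. Its squared norm is $\sigma^2+(r+1)b^2$ if $k=r$, and $2\sigma b+(r+1)b^2$ if $k<r$. In both cases, $b$ can be chosen so that $\norm{Z}=\ell$.

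The $2\times2$ block of the symmetric matrix $\Sigma+S$ has eigenvalues $b$ and $-b$ if $k=r$, and $\sigma+b$ and $-b$ if $k<r$. Thus, in both cases, $b$ and $-b$ are eigenvalues of $\Sigma+S$, and no eigenvalue has a smaller absolute value. Let $\xi_\pm$ be unit eigenvectors for $\pm b$. The vector $\xi_-$ is supported in the $2\times2$ block, whose off-diagonal entries are nonzero, so its $k$th entry is nonzero.

Let $Y:=X+Z$ and $E_\pm:=\pm b\,U\xi_\pm\xi_\pm^\top V^\top$. By the Eckart--Young theorem, both matrices $P_\pm:=Y-E_\pm$ belong to $P_C(Y)$. Since $\ip{E_\pm}{Y}=b^2$,
\[
\ip{P_+-P_-}{Z}=\ip{E_+-E_-}{X}=b\big(\xi_+^\top\Sigma\xi_++\xi_-^\top\Sigma\xi_-\big)>0.
\]
Let $\gamma(t)\in P_C(X+tZ)$ for all $t\ge0$. By \eqref{eq:Monotone}, $\ip{\gamma(t)}{Z}\le\ip{P_-}{Z}$ if $t<1$, and $\ip{\gamma(t)}{Z}\ge\ip{P_+}{Z}$ if $t>1$. Hence $\gamma$ is discontinuous at $1$.
\end{proof}

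At a nonzero matrix of rank less than $r$, jumps thus occur at arbitrarily short tangent steps. Consequently, the threshold on $t$ in Theorem~\ref{thm:Main}(a) cannot in general be made uniform over the unit tangent vectors at a point. Theorem~\ref{thm:Radius} also determines how far a continuous retraction can follow the truncated SVD.

\begin{cor}
\label{cor:Determinantal}
For every $\theta\in(0,1)$ and every modulus $\omega$ satisfying \eqref{eq:Modulus}, there is a retraction $R$ on $\Rr$ that has properties {\rm(a)--(c)} of Theorem~\ref{thm:Main} on $TC$ and satisfies
\begin{equation}
\label{eq:SVDRange}
R(X,Z)\in P_C(X+Z) \qquad\text{for all } (X,Z)\in TC \text{ such that } \norm{Z}\le\theta\sigma_r(X).
\end{equation}
If $\theta>1$, then no radially continuous retraction satisfies \eqref{eq:SVDRange}.
\end{cor}

\begin{proof}
The last assertion follows from Theorem~\ref{thm:Radius}(ii) with $\rank X=r$ and $\sigma_r(X)<\ell<\theta\sigma_r(X)$.

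Let $\theta<1$, let $(X,Z)$ be as in \eqref{eq:SVDRange}, and let $Y:=X+Z$. The claim is that $Y\in\U_\theta$. This is clear if $\rank X<r$. Otherwise, \eqref{eq:Gap} and the inequality of arithmetic and geometric means give $(s_r-s_{r+1})^2\ge(1-\theta^2)(s_r^2+s_{r+1}^2)$. Thus $2s_rs_{r+1}\le\theta^2(s_r^2+s_{r+1}^2)\le2\theta^2s_r^2$, and $s_{r+1}\le\theta s_r$. A truncated SVD $P$ of $Y$ is then also a truncated SVD of $P+(Y-P)/\theta$, which proves the claim.

The function $\varrho:=\theta\sigma_r$ is $1$-Lipschitz and, by the claim, $X+[Z]_{\varrho(X)}\in\U_\theta$ for all $(X,Z)\in TC$. These are the only properties of $\varrho$ used in the proof of Theorem~\ref{thm:Main}, so \eqref{eq:R} defines the required retraction.
\end{proof}

\section{On retracted line searches}
\label{sec:LineSearch}
Let $C$ again be any nonempty closed set, and let $f:\E\to\R$ be continuously differentiable and bounded below on $C$. Given a retraction $R$, a pair $(x,v)\in TC$ such that $\ip{\nabla f(x)}{v}<0$, and $t>0$, let
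\[
\Phi(x,v,t):=\frac{f(R(x,tv))-f(x)}{t\,\ip{\nabla f(x)}{v}}.
\]
Fix $0<c<c'<1$. The Armijo condition $\Phi\ge c$ holds for small $t$ with every retraction \citep[Proposition~4]{Olikier}. A two-sided condition of Goldstein type, $c\le\Phi\le c'$, also excludes steps that are too short, and a projective retraction may never meet it. For example, let $C=[0,1]\cup\{3\}$, $f(x)=x(x-3)$, and $(x,v)=(0,1)$. Then, for every $t>0$, either $\Phi\ge1/3$ or $\Phi=0$, so the condition fails if $c'<1/3$.

With Theorem~\ref{thm:Main}, the intermediate value argument of \citet[Proposition~2.8]{SU} applies on every closed subanalytic set. Joint continuity makes the resulting step size valid at nearby pairs as well, whether or not $x$ is singular.

\begin{prop}
\label{prop:Goldstein}
Let $C$ and $R$ be as in Theorem~\ref{thm:Main}, and let $(x,v)\in TC$ satisfy $\ip{\nabla f(x)}{v}<0$. There is $t>0$ such that $c<\Phi(x',v',t)<c'$ for all $(x',v')\in TC$ close to $(x,v)$.
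\end{prop}

\begin{proof}
The function $\Phi$ is continuous. By the chain rule, $\Phi(x,v,t)\to1$ as $t\to0^+$. Since $f$ is bounded below on $C$, $\limsup_{t\to\infty}\Phi(x,v,t)\le0$. Hence $\Phi(x,v,t)=(c+c')/2$ for some $t$, and the result follows by continuity in $(x,v)$.
\end{proof}

Property (b) is moreover the growth assumption (2.13) of \citet{SU}, with the constant $2$ that holds for the projection.

\section{Conclusion}
\label{sec:Conclusion}
On a closed subanalytic set, a retraction can be uniformly continuous in the point and the vector while agreeing with a projection at the beginning of every ray and within any fixed fraction of the reach (Theorem~\ref{thm:Main}). The moduli of continuity that can always be achieved are exactly those satisfying \eqref{eq:Modulus} (Proposition~\ref{prop:Cusp}), and subanalyticity cannot be relaxed to geometric derivability (Proposition~\ref{prop:Spiral}). On the determinantal variety, the projection is continuous along tangent rays from $X$ up to length $\sigma_r(X)$ and, if $X\ne0$, can jump at every greater length (Theorem~\ref{thm:Radius}).

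Theorem~\ref{thm:Main} is an existence result. Its construction relies on stratifications and is not meant to be evaluated numerically or to produce useful long steps. Which subanalytic sets have a locally Lipschitz retraction is a question left open here.

\end{document}
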